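# Sharp Step-Size Threshold of the Extragradient Method for Equilibrium Problems Monotone under Unknown Block Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study equilibrium problems of mixed variational form on a product of $m$ Hilbert spaces, with separable constraints and convex costs. The operator is globally $L$-Lipschitz, and it becomes monotone when its blocks are multiplied by unknown positive weights. For large $m$, the extragradient method with step size $\chi$ converges weakly on every solvable problem of this class if $\chi L\le(\frac12-\varepsilon)\frac{\ln m}{m}$. It can diverge with $\chi L\le(\frac12+\varepsilon)\frac{\ln m}{m}$. We also consider the inertial Mann-type method of Khanpanuk, Pakkaranang, Wairojjana and Pholasa, with one half-space per block and relaxation parameters at least $\rho>0$. It converges strongly if its initial step satisfies $\chi_0L\le c_\rho\frac{\ln m}{m}$, and this order is optimal. Without a bound on $\chi_0L$, its self-adaptive rule can fail with two blocks.

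**Keywords:** equilibrium problem; extragradient method; weighted monotonicity; step-size threshold; Nash equilibrium

**MSC:** 47H05; 47J25; 65K15; 91A10

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1] asks for

$$u^*\in\mathcal C\quad\text{with}\quad f(u^*,y)\ge0\quad\text{for all }y\in\mathcal C.\tag{EP}$$

Korpelevich's extragradient method [2] was extended to (EP) by Tran et al. [3]:

$$\begin{cases}y_n=\arg\min_{y\in\mathcal C}\{\chi f(u_n,y)+\frac12\|u_n-y\|^2\},\\ u_{n+1}=\arg\min_{y\in\mathcal C}\{\chi f(y_n,y)+\frac12\|u_n-y\|^2\}.\end{cases}\tag{1}$$

Khanpanuk et al. [4] combined (1) with the half-space step of [5], the self-adaptive step size of [6], inertia, and a Mann-type update. Their Theorem 1 gives strong convergence for pseudomonotone bifunctions of Lipschitz type, with no restriction on the initial step size.

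The market model in [4, Example 1] gives each firm its own price slope. Such a model need not be pseudomonotone (see Example 1 below), but it becomes monotone when each firm's term is divided by its slope. This is the non-strict form of Rosen's weighted condition [7], which also occurs, with variants, in learning in games [8,9]. We ask how far the theorem of [4] extends to this condition when the weights are arbitrary and unknown.

Reweighting the blocks does not change the iterates of (1). The classical theory therefore applies if $\chi L_w<1$, where $L_w$ is the Lipschitz constant in the weighted norm. However, the evident bound $L_w\le L\sqrt{\max w_k/\min w_k}$ gives no step size that works for all weights, and we know of no published bound that does.

In this paper we obtain the following results under Conditions (a1)–(a4) of Section 2.

- For method (1), the supremum of the values of $\chi L$ that are safe for all weights is asymptotic to $\ln m/(2m)$ (Theorems 1 and 3).
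- For the method of [4], with one half-space per block, the safe range of $\chi_0L$ has order $\ln m/m$ (Theorems 2 and 3).
- The adaptive rule of [4] cannot replace knowledge of $L$, even when $m=2$ (Example 2).

The threshold does not come from a bound on $L_w$: the method converges on some problems with $\chi L_w$ of order $\ln m$ (Remark 1). Our main tool is a second weighted norm in which the operator is almost cocoercive.

The residual estimate in Theorem 1 adapts the last-iterate analysis of [10–12]. The triangular matrix used in Theorem 3 is the extremal matrix of Davies and Simon [13].

## 2. Preliminaries

We work under the following conditions.

**(a1)** $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_m$ and $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_m$, with $m\ge2$. Moreover,
$$f(u,y)=\langle Fu,y-u\rangle+h(y)-h(u),\qquad h(u)=\sum_kh_k(u_k),$$
where each $h_k:\mathcal H_k\to\mathbb R$ is convex and continuous.

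**(a2)** $F:\mathcal H\to\mathcal H$ is $L$-Lipschitz, with $L>0$.

**(a3)** For some weights $w_k>0$, the operator $F$ is monotone on $\mathcal H$ with respect to $\langle x,y\rangle_w=\sum_kw_k\langle x_k,y_k\rangle$.

**(a4)** The solution set $Ep(f,\mathcal C)$ is nonempty.

Condition (a2) gives the Lipschitz-type condition of [4] with $c_1=c_2=L/2$, since

$$f(t,z)-f(t,y)-f(y,z)=\langle Ft-Fy,z-y\rangle\le\tfrac L2\big(\|t-y\|^2+\|z-y\|^2\big).\tag{2}$$

The solutions are the zeros of $A=F+\partial h+N_{\mathcal C}$. Because $h$ and $\mathcal C$ are separable, $A$ is maximally monotone for $\langle\cdot,\cdot\rangle_w$. Hence $Ep(f,\mathcal C)$ is closed and convex. Also, if $x_n\rightharpoonup x$, $g_n\in Ax_n$ and $g_n\to0$, then $x$ is a solution [14].

We use Opial's lemma [14]: a sequence converges weakly to a point of a nonempty set if its distance to each point of the set converges and all its weak cluster points lie in the set.

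**Lemma 1.** *Assume (a1)–(a4), and let $\chi>0$ and $t\in\mathcal H$. Let $\mathcal D=\prod_k\mathcal D_k\supset\mathcal C$ be closed and convex. Suppose that $y\in\mathcal C$ minimizes $\chi f(t,\cdot)+\frac12\|t-\cdot\|^2$ over $\mathcal D$, and that $z$ minimizes $\chi f(y,\cdot)+\frac12\|t-\cdot\|^2$ over $\mathcal D$. Put $d=t-y$, $e=z-y$ and $a=\chi(Ft-Fy)$. Then $\|e_k\|\le\|a_k\|$ for every $k$, and every solution $p$ satisfies*

$$\|z-p\|_w^2\le\|t-p\|_w^2-\|d\|_w^2-\|e\|_w^2+2\langle a,e\rangle_w.\tag{3}$$

**Proof.** The points $y_k$ and $z_k$ are the images of $(t-\chi Ft)_k$ and $(t-\chi Fy)_k$ under the same proximal map. That map is nonexpansive, which proves the first claim.

The optimality conditions for $z$, $y$ and $p$ hold block by block, so they can be summed with weights. With $h_w=\sum_kw_kh_k$,

$$\begin{aligned}\chi(h_w(p)-h_w(z))&\ge\langle t-\chi Fy-z,p-z\rangle_w,\\ \chi(h_w(z)-h_w(y))&\ge\langle t-\chi Ft-y,z-y\rangle_w,\\ \chi(h_w(y)-h_w(p))&\ge-\chi\langle Fp,y-p\rangle_w.\end{aligned}$$

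Adding these and using (a3) gives $\langle t-z,p-z\rangle_w+\langle d,e\rangle_w\le\langle a,e\rangle_w$. Polarization yields (3). □

## 3. Main Results

The following is the method of [4], with its half-space formed separately in each block and its stopping test omitted. It coincides with that method when at most one block is constrained and $\omega_n$ is chosen as in Step 3.

> **Algorithm 1**
>
> **Step 0.** Take $u_{-1},u_0\in\mathcal C$, $\chi_0>0$ and $\mu,\rho\in(0,1)$. Take $\varrho_n\in(0,1)$ with $\varrho_n\to0$ and $\sum\varrho_n=\infty$. Let $\rho\le\rho_n\le1-\varrho_n$ and $\varsigma_n=o(\varrho_n)$.
>
> **Step 1.** Set $t_n=u_n+\phi_n(u_n-u_{n-1})$, where $\phi_n\ge0$ and $\phi_n\|u_n-u_{n-1}\|\le\varsigma_n$.
>
> **Step 2.** Set $y_n=\arg\min_{y\in\mathcal C}\{\chi_nf(t_n,y)+\frac12\|t_n-y\|^2\}$.
>
> **Step 3.** Take $\omega_n\in\partial_2f(t_n,y_n)$ with $t_n-\chi_n\omega_n-y_n\in N_{\mathcal C}(y_n)$. Put
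> $$\mathcal D_n=\{z:\langle(t_n-\chi_n\omega_n-y_n)_k,(z-y_n)_k\rangle\le0\text{ for all }k\},$$
> and set $z_n=\arg\min_{y\in\mathcal D_n}\{\chi_nf(y_n,y)+\frac12\|t_n-y\|^2\}$.
>
> **Step 4.** Set $u_{n+1}=(1-\rho_n-\varrho_n)u_n+\rho_nz_n$.
>
> **Step 5.** Interpreting a quotient with zero denominator as $+\infty$, set
> $$\chi_{n+1}=\min\Big\{\chi_n,\frac{\mu\|t_n-y_n\|^2+\mu\|z_n-y_n\|^2}{2[f(t_n,z_n)-f(t_n,y_n)-f(y_n,z_n)]_+}\Big\}.\tag{4}$$

Lemma 1 applies to Steps 2 and 3. By (2), we have $\chi_n\ge\min\{\chi_0,\mu/L\}$. In particular, the step size is constant if $\chi_0L\le\mu$.

**Lemma 2.** *For each $\beta>1$ there is a constant $K_\beta$ with the following property. Assume (a1)–(a3), let $\ell=\chi L\le(\beta-1)/(4\beta^2)$, and put*

$$B=\chi F,\qquad\eta=K_\beta\,\ell^2e^{4\beta^2\ell m}.$$

*Then there are weights $\hat w_k\ge w_k$ whose inner product $[\cdot,\cdot]$ and norm $|\cdot|$ satisfy, for all $x,x'$,*

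$$\Phi(x,x'):=[Bx-Bx',x-x']+\eta\|x-x'\|_w^2\ge\beta|Bx-Bx'|^2.\tag{5}$$

*Moreover, $B$ is $(1/\beta+\sqrt{\eta/\beta})$-Lipschitz for $|\cdot|$, and*

$$\beta|Bx''-Bx|^2\le\Phi(x,x')\quad\text{for all }x''\text{ on the segment from }x\text{ to }x'.\tag{6}$$

**Proof.** Put $v=x-x'$, $s=(Fx-Fx')/L$ and $W=\operatorname{diag}(w_k)$. For any $p\in\mathcal H$, apply (a3) to the pair $x'+p,x'$ and (a2) to the pair $x'+p,x$. This gives $\langle s,Wp\rangle+\|p-v\|\|Wp\|\ge0$. Hence, for every $\tau>0$,

$$\langle s,Wp\rangle+\frac\tau2\|p-v\|^2+\frac1{2\tau}\|Wp\|^2\ge0.$$

Choosing $p_k=\tau(\tau v_k-w_ks_k)/(\tau^2+w_k^2)$, we obtain

$$\sum_kw_k\Big(\theta_k(\tau)\langle s_k,v_k\rangle+\sigma_k(\tau)\big(\|v_k\|^2-\|s_k\|^2\big)\Big)\ge0,\tag{7}$$

where

$$\theta_k(\tau)=\frac{\tau^2}{\tau^2+w_k^2},\qquad\sigma_k(\tau)=\frac{\tau w_k}{2(\tau^2+w_k^2)}=\frac1{4\cosh\ln(\tau/w_k)}.$$

Define $\delta>0$ by $\cosh\delta=(1+\beta)/2$, and put $\nu=4\beta^2\ell\le\beta-1$. Round each $w_k$ down to the grid $e^{\delta\mathbb Z}$. Let $\tau_1<\dots<\tau_J$ be the distinct values obtained, so that $J\le m$. Set

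$$\nu_j=\nu(1+\nu)^{J-j},\qquad\gamma_k=1+\sum_j\nu_j\theta_k(\tau_j),\qquad\alpha_k=\sum_j\nu_j\sigma_k(\tau_j),\qquad\hat w_k=\gamma_kw_k.$$

Sum (7) at $\tau=\tau_j$ with coefficients $\nu_j$, add $\langle s,v\rangle_w\ge0$, and multiply by $\ell$. The result is

$$[Bx-Bx',v]+\ell\sum_kw_k\alpha_k\|v_k\|^2\ge\frac1\ell\sum_kw_k\alpha_k\|(Bx-Bx')_k\|^2.\tag{8}$$

Fix $k$, and let $\tau_i$ be the rounded value of $w_k$. For $j\le i$ we have $\theta_k(\tau_j)\le2\sigma_k(\tau_j)$. Furthermore, $1+\sum_{j>i}\nu_j=\nu_i/\nu$ and $\alpha_k\ge\nu_i/(4\cosh\delta)$. Therefore

$$\gamma_k\le\Big(\frac{4\cosh\delta}\nu+2\Big)\alpha_k\le\frac{4\beta}\nu\alpha_k=\frac{\alpha_k}{\beta\ell}.$$

The sum of $1/\cosh$ over a grid of spacing $\delta$ is at most $1+\pi/\delta$. Thus $\alpha_k\le\nu e^{\nu m}(1+\pi/\delta)/4$. These two bounds turn (8) into (5), with $K_\beta=\beta^2(1+\pi/\delta)$.

The Lipschitz bound follows from (5), the Cauchy–Schwarz inequality and $\|\cdot\|_w\le|\cdot|$. Finally, if $x''=x+\theta(x'-x)$ with $0<\theta<1$, then

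$$\Phi(x,x')=\frac{\Phi(x,x'')}{\theta}+\frac{\Phi(x'',x')}{1-\theta}.$$

Together with (5), this proves (6). □

The constant $\frac12$ arises because $\eta\to0$ as $m\to\infty$ when $\ell\le c\ln m/m$ with $c<1/(2\beta^2)$.

**Theorem 1.** *For each $\varepsilon\in(0,\frac12)$ there is $m_0$ with the following property. If $m\ge m_0$, Conditions (a1)–(a4) hold and*

$$\chi L\le\Big(\frac12-\varepsilon\Big)\frac{\ln m}m,$$

*then the sequence (1) converges weakly to a solution from every starting point.*

**Proof.** Choose $\beta>1$ with $\frac12-\varepsilon<1/(2\beta^2)$. Put $\lambda=(1+1/\beta)/2<1$ and $K=4/(1-\lambda^2)$. For $m\ge m_0(\varepsilon)$, Lemma 2 applies, $\eta\le1/(8K)$, and $B$ is $\lambda$-Lipschitz for $|\cdot|$.

Define $g_{n+1}=u_n-u_{n+1}+Bu_{n+1}-By_n\in\chi Au_{n+1}$. Fix $n\ge1$ and write

$$u=u_n,\quad y=y_n,\quad z=u_{n+1},\quad d=u-y,\quad e=z-y,\quad v=u-z=d-e.$$

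The vectors $g_{n+1}-Bz$, $g_n-Bu$ and $d-Bu$ belong to $\chi(\partial h+N_{\mathcal C})$ at $z$, $u$ and $y$, respectively. Test their subgradient inequalities at $u$, $y$ and $z$, respectively, and add them with the weights $\hat w_k$. This gives

$$[g_{n+1},v]\le[g_n,d]-[d,e]-[Bu-Bz,v].$$

We also have

$$\begin{aligned}2[g_{n+1},v]&=|g_{n+1}|^2+|v|^2-|Bz-By|^2,\\ 2[d,e]&=|d|^2+|e|^2-|v|^2,\\ 2[g_n,d]&\le|g_n|^2+|d|^2.\end{aligned}$$

Consequently,

$$|g_{n+1}|^2\le|g_n|^2-(1-\lambda^2)|e|^2-2\Phi(u,z)+2\eta\|v\|_w^2.\tag{9}$$

By (5), $|Bu-By|\le\sqrt{\Phi(u,z)}+|e|$. Hence Lemma 1, with $\mathcal D=\mathcal C$, gives for every solution $p$

$$\|z-p\|_w^2\le\|u-p\|_w^2-\tfrac12\|v\|_w^2+\Phi(u,z)+3|e|^2.\tag{10}$$

Put $V_n=\|u_n-p\|_w^2+K|g_n|^2$. Adding $K$ times (9) to (10), we obtain

$$V_{n+1}\le V_n-\tfrac14\|v\|_w^2-|e|^2.$$

Thus $V_n$ converges, and $v,e\to0$. It follows that $g_n\to0$, that $\|u_n-p\|_w$ converges, and that every weak cluster point is a solution. Opial's lemma completes the proof. □

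In Algorithm 1, the iterate $u_n$ is not the output of a proximal step, so (9) is unavailable. We instead compare $t_n$ with a point on the polygonal path through the earlier points $y_j$.

**Theorem 2.** *For each $\rho\in(0,1)$ there is $c_\rho>0$ with the following property. If Conditions (a1)–(a4) hold and $\chi_0L\le c_\rho\ln m/m$, then Algorithm 1 converges strongly to the solution $p$ of least norm $\|\cdot\|_w$.*

**Proof.** Throughout, $n$ is large and $K$ denotes constants that depend only on $\rho$. Terms written $o(\cdot)$ may depend on the problem. Put $N=\lceil1/\rho\rceil$ and $\Delta x_n=x_{n+1}-x_n$.

The step sizes decrease to some $\chi>0$. Fix $\beta\ge36$, to be chosen in terms of $\rho$. If $c_\rho\le1/(4\beta^2)$, Lemma 2 applies to $B=\chi F$, and

$$\eta\le K_\beta c_\rho^2\frac{(\ln m)^2}m\le K_\beta c_\rho^2.$$

We can therefore make $\eta$ as small as needed in terms of $\rho$ and $\beta$. In particular, take $\eta\le1/\beta$, so that $B$ is $(2/\beta)$-Lipschitz for $|\cdot|$.

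Let $d_n,e_n,a_n$ be the vectors of Lemma 1 at iteration $n$, and set

$$g_n=\frac\chi{\chi_n}(d_n-a_n)\in\chi Ay_n,\qquad b_n=d_n-g_n.$$

Since $\chi_n\to\chi$,

$$|e_n|\le|a_n|\le2|Bt_n-By_n|,\qquad|b_n-a_n|=o(1)\|g_n\|_w.\tag{11}$$

Steps 1 and 4 give $\Delta t_n=\rho_n(z_n-t_n)+\epsilon_n$, where

$$\epsilon_n=(t_{n+1}-u_{n+1})+(1-\rho_n)(u_n-t_n)-\varrho_nu_n.$$

As $y_n=t_n-g_n-b_n$, it follows that

$$\Delta y_n=-\rho_ng_n-\Delta g_n+\xi_n,\qquad\xi_n=\rho_ne_n+(1-\rho_n)b_n-b_{n+1}+\epsilon_n.\tag{12}$$

Define

$$X_n=\Phi(y_n,y_{n+1})+|\Delta g_n|^2+|\xi_n|^2,\qquad S_n=\sum_{j=n-N}^{n-1}X_j.$$

**Part 1: the residual.** Monotonicity of $\partial h+N_{\mathcal C}$ in each block gives

$$[\Delta g_n,\Delta y_n]\ge\Phi(y_n,y_{n+1})-\eta\|\Delta y_n\|_w^2.$$

On the other hand, (12) and $\rho_n\le1$ give

$$[\Delta g_n,\Delta y_n]\le-\tfrac{\rho_n}2\big(|g_{n+1}|^2-|g_n|^2\big)-\tfrac14|\Delta g_n|^2+|\xi_n|^2.$$

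Since $\|\Delta y_n\|_w^2\le3\|g_n\|_w^2+3X_n$ and $\eta\le1/24$, we obtain

$$|g_{n+1}|^2-|g_n|^2+\tfrac14X_n\le3N|\xi_n|^2+6N\eta\|g_n\|_w^2.\tag{13}$$

**Part 2: the correction terms.** Choose $\theta_j\in[0,1]$, for $n-N\le j<n$, such that $\sum_j\theta_j\rho_j=1$. We can do this with $\theta_j=0$ before some index and $\theta_j=1$ after it. Then $y^*=y_n-\sum_j\theta_j\Delta y_j$ lies on the polygonal path through $y_{n-N},\dots,y_n$. By (6),

$$|By^*-By_n|\le\sqrt{NS_n/\beta}.$$

By (12),

$$t_n-y^*=b_n+\sum_j\theta_j\rho_j(g_n-g_j)+\sum_j\theta_j(\xi_j-\Delta g_j),$$

so $|t_n-y^*|\le|b_n|+3\sqrt{NS_n}$. Hence

$$\tfrac12|a_n|\le\tfrac2\beta\big(|b_n|+3\sqrt{NS_n}\big)+\sqrt{NS_n/\beta}.$$

Using (11) and $\beta\ge36$, we conclude that

$$|a_n|^2+|b_n|^2+|e_n|^2\le KS_n/\beta+o(1)\|g_n\|_w^2.\tag{14}$$

Now $S_{n+1}\le S_n+X_n$ and $\|g_{n+1}\|_w^2\le2\|g_n\|_w^2+2X_n$. Therefore

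$$|\xi_n|^2\le\big(K/\beta+o(1)\big)(S_n+X_n)+o(1)\|g_n\|_w^2+4|\epsilon_n|^2.$$

Put

$$E_n=|g_n|^2+\frac1{8N}\sum_{i=1}^N(N+1-i)X_{n-i}.$$

From $n$ to $n+1$, the last sum changes by $NX_n-S_n$. For $\beta$ large in terms of $\rho$, inequality (13) thus gives

$$E_{n+1}\le E_n-\frac{S_n}{16N}+\big(K\eta+o(1)\big)\|g_n\|_w^2+K|\epsilon_n|^2.\tag{15}$$

**Part 3: convergence.** Let $R_n=\min\{\|p\|_w^2,\,2\langle p,p-u_{n+1}\rangle_w\}$. We have

$$u_{n+1}-p=(1-\rho_n-\varrho_n)(u_n-p)+\rho_n(z_n-p)-\varrho_np.$$

Convexity and the inequality $\|x+y\|_w^2\le\|x\|_w^2+2\langle y,x+y\rangle_w$ yield

$$\|u_{n+1}-p\|_w^2\le(1-\rho_n-\varrho_n)\|u_n-p\|_w^2+\rho_n\|z_n-p\|_w^2+\varrho_nR_n.$$

By (3),

$$\|z_n-p\|_w^2\le\|t_n-p\|_w^2-\tfrac12\|g_n\|_w^2+|a_n|^2+|b_n|^2.$$

Write $r_n$ for any term of size $o(\varrho_n)(1+\|u_n-p\|_w^2)$. Then (14) and $\|t_n-u_n\|\le\varsigma_n$ give

$$\|u_{n+1}-p\|_w^2\le(1-\varrho_n)\|u_n-p\|_w^2-\tfrac\rho3\|g_n\|_w^2+KS_n/\beta+\varrho_nR_n+r_n.\tag{16}$$

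The last term of (15) is at most $K'\varsigma_{n+1}^2+r_n$, where $K'$ depends on the problem. Set

$$V_n=\|u_n-p\|_w^2+E_n-K'\varsigma_n^2,$$

and note that $\varrho_nE_n=o(1)(\|g_n\|_w^2+S_n)$. Fix $\beta$ large and then $c_\rho$ small, both in terms of $\rho$. Adding (15) and (16), we find $\kappa>0$ such that

$$V_{n+1}\le(1-\varrho_n)V_n-\kappa\big(\|g_n\|_w^2+S_n\big)+\varrho_nR_n+r_n.\tag{17}$$

Since $\|u_n-p\|_w^2\le V_n+o(1)$, this implies

$$V_{n+1}\le(1-\varrho_n/2)V_n+\varrho_n(\|p\|_w^2+1).$$

Thus $\{u_n\}$ is bounded and $r_n=o(\varrho_n)$.

Fix $\delta>0$. We claim that eventually

$$\varrho_nR_n-\kappa(\|g_n\|_w^2+S_n)\le\delta\varrho_n.$$

Otherwise, there is a subsequence along which $R_n>\delta$, $g_n\to0$ and $S_n\to0$. Along it, (14) gives $u_{n+1}-y_n\to0$. Passing to a further subsequence, $y_n$ converges weakly to a solution $x$. Then $\limsup R_n\le2\langle p,p-x\rangle_w\le0$, a contradiction.

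Consequently, $V_{n+1}-2\delta\le(1-\varrho_n)(V_n-2\delta)$ for all large $n$. Since $\sum\varrho_n=\infty$, we get $\limsup V_n\le2\delta$. As $\delta$ is arbitrary, $u_n\to p$. □

We now turn to the lower bound. Complex spaces are regarded as real Hilbert spaces.

**Lemma 3.** *Assume (a1) and let $\mathcal C=\mathcal H$. Let $\mathcal E$ be a real or complex line through $0$, and let $\lambda$ be a scalar of the same field with $\operatorname{Re}\lambda>1$. Suppose that the two subproblems with step $\chi$ send every $t\in\mathcal E$ to $z=\lambda t$. Then (1) is unbounded for $u_0\in\mathcal E\setminus\{0\}$.*

*If also $\chi_0=\chi$ and rule (4) keeps this step whenever $t_n\in\mathcal E$, then Algorithm 1 is unbounded for all sufficiently large $u_{-1}=u_0\in\mathcal E$.*

**Proof.** The first claim is immediate. In Algorithm 1 we have $\mathcal D_n=\mathcal H$, the iterates stay in $\mathcal E$, and

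$$\|u_{n+1}\|\ge\big(1-\varrho_n+\rho_n(\operatorname{Re}\lambda-1)\big)\|u_n\|-|\lambda|\varsigma_n.$$

The coefficient is positive. It is at least $1+\delta$ for some $\delta>0$ and all $n\ge n_0$. If $\|u_0\|$ is large enough, then $\|u_{n_0}\|>2|\lambda|\sup_n\varsigma_n/\delta$, and the norms grow geometrically from that index on. □

For large $u_0$ we also have $t_n\ne0$ for every $n$, so the stopping test $t_n=y_n$ of [4] is never met.

**Theorem 3.** *Let $\varepsilon>0$, let $m$ be sufficiently large in terms of $\varepsilon$, and let $\chi>0$. There is a uniquely solvable problem satisfying (a1)–(a4), with $\mathcal H_k=\mathbb R^4$, $\mathcal C=\mathcal H$, $F$ linear, $h$ quadratic and*

$$\chi L\le\Big(\frac12+\varepsilon\Big)\frac{\ln m}m,$$

*on which (1) is unbounded for some starting point. If $\chi_0=\chi$ and $\mu\ge\chi L$, the same holds for Algorithm 1, whatever its other parameters.*

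**Proof.** By rescaling $f$, we may take $\chi=1$. All asymptotic statements refer to $m\to\infty$. Put

$$K=\ln m,\qquad b=\frac{(1+\varepsilon)\ln m}{2m},\qquad c=\frac b{K^2},\qquad q=\frac1K.$$

**The problem.** Let $\mathcal H_k=\mathbb C^2$ and $w_k=K^{2k}$. We use the weighted coordinates $(x_k,r_k)=K^ku_k$. For a number $\gamma\in\mathbb C$ with $|\gamma|\le1/(2K)$, to be chosen later, put

$$\sigma_0=\gamma r_1,\qquad\sigma_k=\sigma_{k-1}+x_k,\qquad r_{m+1}=\sigma_m.$$

Define $F$ and $h$ by

$$K^k(Fu)_k=\big(b(\sigma_{k-1}+\sigma_k),\ (c+ic)r_k-cr_{k+1}\big),\qquad h_k(u_k)=\tfrac q2|K^{-k}x_k|^2.\tag{18}$$

The $x$-coordinates will amplify a signal as it travels from block $1$ to block $m$. The $r$-coordinates will carry it back.

Telescoping gives

$$\langle Fu,u\rangle_w=\Big(b-\frac c2\Big)|\sigma_m|^2+\Big(\frac c2-b|\gamma|^2\Big)|r_1|^2+\frac c2\sum_{k=1}^m|r_k-r_{k+1}|^2\ge0.$$

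Thus (a3) holds. Moreover, $\langle Fu+\nabla h(u),u\rangle_w>0$ for $u\ne0$, so $0$ is the only solution.

In the original coordinates, a coefficient coupling block $j$ into block $k$ is multiplied by $K^{j-k}$. We bound separately the diagonal, the couplings $x_j\to x_k$, $r_1\to x_k$ and $r_{k+1}\to r_k$, and the coupling $\sigma_m\to r_m$. This gives

$$L:=\|F\|\le b+\frac{2b}{K-1}+4b|\gamma|+cK+3c=(1+o(1))b,$$

which is the required bound on $L$.

**The eigenvalue equation.** Set

$$\zeta=ic-2c^2,\qquad\lambda=1-\zeta+\zeta^2.$$

Then $\operatorname{Re}\lambda=1+c^2+4c^4>1$. We seek $u\ne0$ and $y$ such that the two subproblems send $u$ first to $y$ and then to $\lambda u$.

Let $\kappa=1+q$ on the $x$-coordinates and $\kappa=1$ on the $r$-coordinates. The requirements are, coordinate by coordinate,

$$Fu=u-\kappa y,\qquad Fy=(1-\kappa\lambda)u.$$

Regard each of $x_k,r_k,\sigma_k$ as a column in $\mathbb C^2$ listing its values for $u$ and for $y$. With

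$$Z_\kappa=\begin{pmatrix}1&-\kappa\\1-\kappa\lambda&0\end{pmatrix},$$

the requirements become

$$(Z_{1+q}-b)\sigma_k=(Z_{1+q}+b)\sigma_{k-1},\qquad(c+ic-Z_1)r_k=cr_{k+1},\qquad\sigma_0=\gamma r_1.$$

The first two equations give $r_1=RU\sigma_0$, where

$$U=\big((Z_{1+q}-b)^{-1}(Z_{1+q}+b)\big)^m,\qquad R=\big(c(c+ic-Z_1)^{-1}\big)^m.$$

The inverses exist by the eigenvalue computations below.

It suffices to prove that $|\operatorname{tr}(RU)|\ge4K$. In that case $RU$ has an eigenvalue $\Lambda$ with $|\Lambda|\ge2K$. We take $\gamma=1/\Lambda$ and let $\sigma_0$ be a corresponding eigenvector. The recursions then produce a nonzero pair $(u,y)$, and $u\ne0$ because $y$ is a linear function of $u$.

**The trace.** The eigenvalues of $Z_1$ are $\zeta$ and $1-\zeta$. The corresponding eigenvalues of $R$ are $(1+2c)^{-m}=1-o(1)$ and a number of modulus at most $(2c)^m$.

The characteristic polynomial of $Z_{1+q}$ is

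$$P(s)=s^2-s+(1+q)\big(1-(1+q)\lambda\big).$$

Its roots are $\zeta_+=1+q+O(c)$ and $\zeta_-=-q+O(c)$. The corresponding eigenvalues $U_\pm$ of $U$ satisfy

$$|U_+|=e^{2bm(1+o(1))}=m^{1+\varepsilon+o(1)},\qquad|U_-|\le1,$$

where the second bound uses $\operatorname{Re}\zeta_-<0$. The spectral projections of $Z_1$ and $Z_{1+q}$ are bounded, since both eigenvalue gaps tend to $1$.

Let $\Pi$ be the spectral projection of $Z_1$ for $\zeta$, and let $\Pi_+$ be that of $Z_{1+q}$ for $\zeta_+$. With $\theta=\operatorname{tr}(\Pi\Pi_+)$, we obtain

$$\operatorname{tr}(RU)=(1-o(1))\,\theta U_++O(1).\tag{19}$$

The left and right eigenvectors of $Z_1$ for $\zeta$ are $(-\zeta,1)$ and $(1,1-\zeta)^T$. Hence

$$s:=\operatorname{tr}(\Pi Z_{1+q})=\zeta-q\,\frac{2\lambda-1}{1-2\zeta}=\zeta-q+O(c^2).$$

Direct expansion gives $P(\zeta-q)=q^2\zeta-(2q+q^2)\zeta^2$. Therefore

$$\theta=\frac{s-\zeta_-}{\zeta_+-\zeta_-}=\frac{P(s)}{(s-\zeta_+)(\zeta_+-\zeta_-)},\qquad|\theta|=(1+o(1))q^2c=m^{-1+o(1)}.$$

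By (19), $|\operatorname{tr}(RU)|=m^{\varepsilon+o(1)}\ge4K$ for large $m$.

Lemma 3 now applies with $\mathcal E=\mathbb Cu$. If $\mu\ge L$, rule (4) keeps the step constant by (2). □

**Corollary 1.** *Let $\ell_m$ be the supremum of all $\ell$ such that (1) converges weakly, from every starting point, whenever (a1)–(a4) hold with $m$ blocks and $\chi L\le\ell$. Then*

$$\lim_{m\to\infty}\frac{m\,\ell_m}{\ln m}=\frac12.$$

*For fixed $\mu$ and $\rho$, the analogous threshold for $\chi_0L$ in Algorithm 1 lies between $c_\rho\ln m/m$ and $(\frac12+o(1))\ln m/m$.*

**Remark 1.** In (18), take $x_k=1$ and $r_k=0$ for $1\le k\le m$. Then $\langle Fu,u\rangle_w=bm\|u\|_w^2$, so $L_w\ge(1-o(1))mL$. On these problems, Theorem 1 allows steps with $\chi L_w\ge(\frac12-\varepsilon-o(1))\ln m$. The classical requirement is $\chi L_w<1$.

## 4. Applications to Nash Equilibrium Problems

Suppose that player $k$ minimizes $\vartheta_k(u)+h_k(u_k)$ over $u_k\in\mathcal C_k$, where $\vartheta_k$ is convex and differentiable in $u_k$. With $F=(\nabla_k\vartheta_k)_k$, the Nash equilibria are the solutions of (EP) for the bifunction in (a1).

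Thus Theorems 1 and 2 apply to games satisfying (a1)–(a4), with $m$ the number of players. Players who share a weight may be merged into one block. The obstruction also occurs within games.

**Corollary 2.** *For games with $M$ players and scalar strategies that satisfy (a1)–(a4), the threshold for $\chi L$ in method (1) lies between $(\frac12-o(1))\ln M/M$ and $(2+o(1))\ln M/M$.*

**Proof.** The lower estimate is Theorem 1. For the upper estimate, apply Theorem 3 with $m=\lfloor M/4\rfloor$, and assign each real coordinate to one player. Write $F$ as a real matrix $(F_{kj})$. Its diagonal entries are nonnegative by (a3), and $h$ is separable in the real coordinates. The costs

$$\vartheta_k(u)=\tfrac12F_{kk}u_k^2+u_k\sum_{j\ne k}F_{kj}u_j$$

therefore realize $F$. Give any remaining players zero cost. □

## 5. Illustrations

**Example 1.** In the market of [4, Example 1], firm $k$ earns $(\phi_k-\psi_kS)u_k-q_k(u_k)$, where $S=\sum_ju_j$ and $\psi_k>0$. Assume that each $q_k:\mathbb R\to\mathbb R$ is convex. The equilibria solve (EP) with

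$$(Fu)_k=\psi_kS-\phi_k,\qquad h_k(s)=\tfrac12\psi_ks^2+q_k(s).$$

Condition (a3) holds with $w_k=1/\psi_k$, because $\langle Fu-Fu',u-u'\rangle_w=(S-S')^2$.

Pseudomonotonicity can fail. Take $\psi=(1,\frac1{10})$, linear costs $q_k$, and an interior equilibrium $u^*$. For $y=u^*+s(1,-2)$ with small $s\ne0$, both $f(u^*,y)=\frac7{10}s^2$ and $f(y,u^*)=\frac1{10}s^2$ are positive.

For this particular model, $L_w=\sum_k\psi_k\le L$, so (1) needs no step reduction depending on $m$. Theorem 3 shows that this property does not extend to the whole class.

**Example 2.** We show that rule (4) can miss an instability with only two blocks, for any $\mu\in(0,1)$ and $\chi_0>0$. By rescaling, take $\chi_0=1$. Let $\tau=(1+\sqrt5)/2$ and $N=\sqrt{50/\mu}$. On $\mathcal C=\mathcal H=\mathbb R\times\mathbb R^2$, put

$$F(x,r,s)=(x+b_1r+b_2s,\ \tau r,\ 3s),\qquad h(x,r,s)=\tfrac12s^2,$$

where $b_1,b_2$ solve

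$$b_1+b_2=-2N,\qquad(1-\tau)b_1-b_2=-3N.$$

The operator $F$ is strongly monotone for the weights $(1,w)$ when $w$ is large. Hence (a1)–(a4) hold, and $0$ is the only solution.

For $t=(N,1,1)$, the two subproblems give

$$y=(2N,1-\tau,-1),\qquad z=(2N,2,2)=2t.$$

Here $\langle Ft-Fy,z-y\rangle=\tau^4+18<25$, while $\mu\|t-y\|^2\ge50$. The quotient in (4) therefore exceeds $1$. By homogeneity, the step is kept along the whole line $\mathbb Rt$. By Lemma 3, Algorithm 1 is unbounded for suitable starting points, whatever its relaxation, anchoring and inertial parameters.

## 6. Conclusions

Under Conditions (a1)–(a4), the extragradient method tolerates arbitrary unknown block weights up to the asymptotically exact threshold $\chi L=\ln m/(2m)$. The strong convergence of the method in [4], with blockwise half-spaces, extends to this class for initial steps of the same order. Its independence of the Lipschitz constant does not extend.

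Three questions remain open here. We have not determined the leading constant for Algorithm 1. We have not treated a single half-space shared by several constrained blocks. Finally, the lower bound uses a nonzero quadratic cost $h$, so it does not settle the threshold for variational inequalities with $h=0$.
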